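# SPURIOUS LOCAL MINIMIZERS OF NONLINEAR RESCALING LAGRANGIANS FOR CONVEX SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex semidefinite program with an affine constraint and a Lagrange multiplier, a nonlinear rescaling Lagrangian has a global saddle point, although it need not be convex. We ask whether it can have nonglobal local minimizers when the multiplier is exact. For rescaling functions with positive second derivative we prove a dichotomy. If their Loewner matrices of order $\ell$ are conditionally positive semidefinite, the Lagrangian is star-convex for all problems with blocks of order at most $\ell$. Otherwise it has a spurious local minimizer for some linear problem of order $\ell$ in one variable. The exponential satisfies this condition for $\ell=2$, while no rescaling function defined on the whole line satisfies it for $\ell\ge3$. For the exponential, we construct an open set of $3\times3$ linear problems that have strictly feasible spurious minimizers for all large penalty parameters, whatever penalty term is added. Finally, for definable data and under Slater's condition, compactness and growth assumptions, we show that spurious stationary points accumulate only at nonoptimal feasible points where the constraint has a multiple zero eigenvalue.

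**Keywords.** Augmented Lagrangian; Nonlinear rescaling; Semidefinite programming; Spurious local minimizer; Loewner matrix.

## 1. INTRODUCTION

Nonlinear rescaling Lagrangians go back to Polyak's work on inequality constrained problems [1, 2]. Their semidefinite versions are obtained by applying a scalar rescaling function to the eigenvalues of the constraint. Local convergence of the corresponding methods was analyzed in [3, 4, 5, 6], and global saddle points were studied in [7, 8]. Dolgopolik [9] included these functions in a general theory of minimax exactness and characterized the existence of their global saddle points by a localization principle.

A global saddle point reduces a constrained problem to the *global* minimization of the Lagrangian at the exact multiplier. Numerical methods, however, find local minimizers or stationary points. For convex problems with scalar constraints the distinction is immaterial, since the Lagrangian is convex. This fails for semidefinite constraints. In particular, the matrix exponential, which is the model example in [9, Sect. 5.2], is neither monotone nor convex with respect to the Loewner order.

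The loss of convexity is well known. It has been avoided either by using operator convex barrier functions [3, 10] or by placing the multiplier inside the matrix function [11, 12]. To the best of our knowledge, it has not been asked whether the loss of convexity actually creates false solutions *at the exact multiplier*. The analogous question has received much attention for low rank factorizations of semidefinite programs (see, e.g., [13]), where nonconvexity has a different origin.

The aim of this paper is to answer this question for convex problems with affine constraints and rescaling functions $\psi$ with $\psi''>0$. We obtain three results.

First, for each order of the matrix blocks we characterize the functions $\psi$ that never create spurious local minimizers (Theorem 3.1). The criterion is conditional positive semidefiniteness of Loewner matrices, a property studied in matrix analysis by Horn [14], Bhatia and Sano [15], and Hiai and Sano [16]. It does not require convexity of the Lagrangian, and it holds for the exponential with $2\times2$ blocks. For $3\times3$ blocks it fails for every $\psi$ defined on the whole line.

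Second, increasing the penalty parameter does not help. Under the assumptions on $\psi$ from [9, Theorem 5.2] and with a positive penalty term, spurious minimizers exist for all large penalty parameters on an open set of linear problems with unique and strictly complementary primal-dual solutions (Theorem 4.1).

Third, we locate these minimizers. For any smooth definable merit function that is nondecreasing in the penalty parameter, stationary values cannot approach the optimal value from above as this parameter grows (Theorem 5.1). For strictly feasible compact problems with definable data and a dominant penalty term, this leaves the mechanism of Theorem 4.1, a multiple zero eigenvalue at a nonoptimal point, as the only possible one (Theorem 5.2).

Section 2 contains the assumptions and basic formulas. The criterion is proved in Section 3, large penalty parameters are treated in Section 4, and Section 5 is devoted to the localization of spurious stationary points.

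## 2. PRELIMINARIES

Denote by $\mathbb S^\ell$ the space of real symmetric matrices of order $\ell$ with the inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$. We consider the problem

$$\min f(x)\quad\text{subject to}\quad G(x)\preceq0,\qquad x\in\mathbb R^d, \tag{$\mathcal P$}$$

where $f$ is convex and continuously differentiable, and $G(x)=G(0)+\mathcal Ax$ is an affine mapping with symmetric values. The matrix $G(x)$ may be block diagonal, in which case multipliers have the same block structure.

Let $f_*$ be the optimal value and $\Omega_*$ the set of optimal solutions. We assume that $\Omega_*\neq\emptyset$ and that there is a Lagrange multiplier $\mu_*\succeq0$, that is,

$$\nabla f(x_*)+\mathcal A^*\mu_*=0,\qquad G(x_*)\mu_*=0\qquad\forall x_*\in\Omega_*.$$

The problem is called *linear* if $f$ is linear. It is called *regular* if Slater's condition holds, $x_*$ and $\mu_*$ are unique, and the range of $\mu_*$ equals the kernel of $G(x_*)$ (strict complementarity).

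Let $b\in(0,+\infty]$. Throughout the paper, $\psi\colon(-\infty,b)\to\mathbb R$ is twice continuously differentiable and

$$\psi'>0,\quad\psi''>0,\quad\psi(0)=0,\quad\psi'(0)=1,\quad\lim_{t\to b}\psi(t)=+\infty .$$

The function $\xi\colon\mathbb R\to\mathbb R$ is convex, twice continuously differentiable, and vanishes on $(-\infty,0]$. We call $\xi$ *positive* if $\xi(t)>0$ for all $t>0$, but the case $\xi\equiv0$ is also allowed. Put $\varphi(t)=\psi(t)-t$, and note that $\varphi(t)>0$ for $t\ne0$. The matrix functions generated by $\psi,\varphi,\xi,\xi'$ are denoted by $\Psi,\Phi,\Xi,\Xi'$.

For $\mu\succeq0$ and $c>0$, the nonlinear rescaling Lagrangian is

$$\mathcal L(x,\mu,c)=f(x)+\frac1c\langle\mu,\Psi(cG(x))\rangle+\frac1c\operatorname{Tr}\Xi(cG(x))$$

if $cG(x)\prec bI$, and $\mathcal L(x,\mu,c)=+\infty$ otherwise. For $b=+\infty$ and positive $\xi$ this is the Lagrangian from [9, Sect. 5.2], with the additional requirement $\psi''>0$. A finite $b$ corresponds to modified barrier functions. Since $\psi$ and $\xi$ are convex and vanish at zero, $\mathcal L$ is nondecreasing in $c$.

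We write $\psi[s,t]$ and $\psi[r,s,t]$ for divided differences. The mapping $\Psi$ is twice continuously differentiable, and for $Y=\operatorname{diag}(y_1,\dots,y_\ell)$ the Daleckii–Krein formulas hold (see, e.g., [17]):

$$(D\Psi(Y)E)_{ij}=\psi[y_i,y_j]E_{ij},\qquad \tfrac12\big(D^2\Psi(Y)[E,E]\big)_{ij}=\sum_k\psi[y_i,y_k,y_j]E_{ik}E_{kj}. \tag{2.1}$$

The matrix $\Gamma(y)=(\psi[y_i,y_j])$ is the *Loewner matrix* of $\psi$. The operator $D\Psi(Y)$ is self-adjoint, and therefore

$$\nabla_x\mathcal L(x,\mu,c)=\nabla f(x)+\mathcal A^*P(x,\mu,c),\qquad P(x,\mu,c):=D\Psi(cG(x))\mu+\Xi'(cG(x)). \tag{2.2}$$

The matrix $P(x,\mu,c)$ is the usual update of the multiplier.

**Proposition 2.1.** *For all $x_*\in\Omega_*$, $x\in\mathbb R^d$, $\mu\succeq0$ and $c>0$,*

$$\mathcal L(x_*,\mu,c)\le f_*=\mathcal L(x_*,\mu_*,c)\le\mathcal L(x,\mu_*,c).$$

*If $\mathcal L(x,\mu_*,c)=f_*$, then $P(x,\mu_*,c)=\mu_*$. If, in addition, $\xi$ is positive, then $x\in\Omega_*$.*

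*Proof.* The first inequality follows from $\Psi(cG(x_*))\preceq0$ and $\Xi(cG(x_*))=0$. The convex function $L_0=f+\langle\mu_*,G(\cdot)\rangle$ attains its minimum $f_*$ at $x_*$. With $Y=cG(x)$ we have

$$\mathcal L(x,\mu_*,c)-f_*=\big(L_0(x)-f_*\big)+\frac1c\langle\mu_*,\Phi(Y)\rangle+\frac1c\operatorname{Tr}\Xi(Y). \tag{2.3}$$

All three terms are nonnegative, and the second one vanishes iff $Y\mu_*=0$. This gives the remaining relations.

Suppose that all three terms vanish. Then $D\Psi(Y)\mu_*=\mu_*$ by (2.1), and $\Xi'(Y)=0$. If $\xi$ is positive, then $x$ is also feasible and $f(x)=L_0(x)=f_*$. $\square$

Thus, in the terminology of [9], $(x_*,\mu_*)$ is a global saddle point whose least exact penalty parameter is zero.

**Definition 2.1.** A stationary point or a local minimizer $x$ of $\mathcal L(\cdot,\mu_*,c)$ is called *spurious* iff $f_*<\mathcal L(x,\mu_*,c)<+\infty$.

## 3. A CRITERION FOR THE ABSENCE OF SPURIOUS MINIMIZERS

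We begin with an estimate of the derivative of the Lagrangian along the rays issuing from an optimal solution.

**Lemma 3.1.** *Let $x_*\in\Omega_*$ and $cG(x)\prec bI$. Then*

$$\langle\nabla_x\mathcal L(x,\mu_*,c),x-x_*\rangle\ge\mathcal L(x,\mu_*,c)-f_*-\langle P(x,\mu_*,c),G(x_*)\rangle. \tag{3.1}$$

*Consequently, a stationary point $x$ is spurious iff $P(x,\mu_*,c)$ is not positive semidefinite.*

*Proof.* Write $P=P(x,\mu_*,c)$ and $Y=cG(x)$. By (2.2), the left-hand side of (3.1) equals

$$\langle\nabla L_0(x),x-x_*\rangle+\frac1c\langle P-\mu_*,Y\rangle-\langle P-\mu_*,G(x_*)\rangle .$$

The first term is at least $L_0(x)-f_*$, and $\langle\mu_*,G(x_*)\rangle=0$. In an eigenbasis of $Y$, convexity of $\varphi$ and $\xi$ gives

$$\langle P-\mu_*,Y\rangle=\sum_i\big((\mu_*)_{ii}\,y_i\varphi'(y_i)+y_i\xi'(y_i)\big)\ge\langle\mu_*,\Phi(Y)\rangle+\operatorname{Tr}\Xi(Y).$$

Now (3.1) follows from (2.3).

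If $x$ is stationary and $P\succeq0$, then (3.1) yields $\mathcal L(x,\mu_*,c)\le f_*$. Conversely, if $x$ is not spurious, then $P=\mu_*\succeq0$ by Proposition 2.1. $\square$

To control the last term in (3.1) one does not need $P\succeq0$, because $G(x_*)$ and $\mu_*$ are complementary. This leads to the following condition.

**Definition 3.1.** The function $\psi$ satisfies *condition $(C_\ell)$* iff $u^T\Gamma(y)u\ge0$ for all $y\in(-\infty,b)^\ell$ and all $u\in\mathbb R^\ell$ with $u_1+\dots+u_\ell=0$.

Clearly, $(C_\ell)$ implies $(C_k)$ for $k\le\ell$.

**Theorem 3.1.** *Let $\ell\ge2$.*

(1) *Suppose that $(C_\ell)$ holds and all blocks of $G$ have order at most $\ell$. Then for every $c>0$ and $x_*\in\Omega_*$ the function $\mathcal L(\cdot,\mu_*,c)$ is star-convex with respect to $x_*$, that is,*

$$\langle\nabla_x\mathcal L(x,\mu_*,c),x-x_*\rangle\ge\mathcal L(x,\mu_*,c)-f_* \tag{3.2}$$

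*on its domain. In particular, it has no spurious stationary points.*

(2) *Suppose that $(C_\ell)$ fails. Then for every $c>0$ there is a regular linear problem with $d=1$ and one block of order $\ell$ for which $\mathcal L(\cdot,\mu_*,c)$ has a spurious local minimizer.*

*Proof.* (1) Put $S=-G(x_*)\succeq0$ and $Y=cG(x)$. Since $\Xi'(Y)\succeq0$, by Lemma 3.1 it suffices to show that $\langle D\Psi(Y)\mu_*,S\rangle\ge0$. This can be done separately for each block, in a basis in which $Y=\operatorname{diag}(y)$.

Write $\mu_*=\sum_pv_pv_p^T$ and $S=\sum_qw_qw_q^T$. The equality $\langle\mu_*,S\rangle=0$ means that $v_p^Tw_q=0$ for all $p$ and $q$. Hence the entries of the componentwise product $u_{pq}=v_p\circ w_q$ sum to zero. By (2.1) and $(C_\ell)$,

$$\langle D\Psi(Y)\mu_*,S\rangle=\sum_{p,q}u_{pq}^T\Gamma(y)u_{pq}\ge0 .$$

(2) Dividing $f$ and $G$ by $c$ reduces the claim to the case $c=1$. Let $e=(1,\dots,1)^T$, and choose $y$ and $u$ with $e^Tu=0$ and $u^T\Gamma(y)u<0$. The numbers $y_i$ are not all equal. After a small perturbation we may therefore assume that $\bar y:=e^Ty/\ell\neq0$ and, if $b<+\infty$, that

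$$\sum_i\frac{u_i}{b-y_i}\ne0. \tag{3.3}$$

Let $Y=\operatorname{diag}(y)$ and $S=uu^T+\varepsilon\Pi$, where $\varepsilon>0$ and $\Pi$ is the orthogonal projection onto $e^\perp$. For $\tau,m>0$ define

$$G(x)=xY+\tau(x-1)S,\qquad f(x)=-m\ell\bar y\,x,\qquad\mu_*=m\,ee^T .$$

Then $G(0)\preceq0$, the kernel of $G(0)$ is spanned by $e$, and $f+\langle\mu_*,G(\cdot)\rangle\equiv0$. So $x_*=0$ is optimal with multiplier $\mu_*$, and $f_*=0$. Since $e^TG(x)e=\ell\bar yx$, small $x$ with $\bar yx<0$ are strictly feasible. The solution and the multiplier are unique because $\bar y\ne0$. Thus the problem is regular.

Denote $R(x)=\mathcal L(x,\mu_*,1)$. By (2.1) and (2.3),

$$R'(1)=m\Big(\sum_iy_i\varphi'(y_i)+\tau\langle\Gamma(y),S\rangle\Big)+\langle\Xi'(Y),Y+\tau S\rangle .$$

For all small $\varepsilon$ and large $\tau$ the expression in parentheses is negative, and then $R'(1)<0$ for large $m$. Moreover, Jensen's inequality gives

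$$R(x)\ge\langle\mu_*,\Phi(G(x))\rangle\ge m\ell\,\varphi(\bar yx)>0\qquad(x\ne0). \tag{3.4}$$

We claim that $R$ tends to $+\infty$ at the right end of its domain. For $b=+\infty$ this follows from (3.4).

Let $b<+\infty$. Put $t=\tau(x-1)$ and $B=S+Y/\tau$, so that $G=Y+tB$. The first $t>0$ for which $bI-Y-tB$ is singular is the reciprocal of the largest eigenvalue of $(bI-Y)^{-1/2}B(bI-Y)^{-1/2}$, provided that this eigenvalue is positive. For $B=uu^T$ it is positive and simple, and the kernel of $bI-Y-tB$ is then spanned by $(bI-Y)^{-1}u$. This vector is not orthogonal to $e$ by (3.3). By continuity, for small $\varepsilon$ and large $\tau$ the largest eigenvalue of $G(x)$ also reaches $b$ at a finite point $x>1$, where it is simple and its eigenvector is not orthogonal to $e$. Since $\varphi\ge0$ and $\varphi(t)\to+\infty$ as $t\to b$, the claim follows.

Consequently, $R$ attains its minimum over $[1,+\infty)$ at a point $x>1$. This point is a local minimizer of $R$, and it is spurious by (3.4). $\square$

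To apply the theorem we need a form of the classical fact that only affine functions are matrix monotone of order two on the whole line (see [18]).

**Lemma 3.2.** *Let $\chi\in C^2(\mathbb R)$ satisfy $\chi(0)=0$, $\chi'>0$ and $\chi''>0$. Then $\chi'(0)\chi'(y)<\chi[0,y]^2$ for some $y>0$.*

*Proof.* The function $\eta(t)=1/t-\chi'(0)/\chi(t)$ satisfies $0<\eta(t)<1/t$ for $t>0$. Hence $\eta'(y)<0$ for some $y>0$, which is the required inequality. $\square$

**Corollary 3.1.** *The following statements are valid:*

(1) *$(C_2)$ holds iff $\psi'$ is convex;*

(2) *if $b=+\infty$, then $(C_\ell)$ fails for every $\ell\ge3$;*

(3) *$(C_\ell)$ holds for all $\ell$ iff $\psi$ is operator monotone on $(-\infty,b)$.*

*Proof.* Condition $(C_2)$ says that the mean value of $\psi'$ on any interval $[s,t]$ is at most $(\psi'(s)+\psi'(t))/2$. This is true if $\psi'$ is convex. Otherwise $\psi'$ lies strictly above its chord inside some interval, and the inequality fails there. This proves (1).

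Let $\kappa=\lim_{t\to-\infty}\psi'(t)\ge0$ and $\chi(t)=\psi(t)-\kappa t$. Suppose that $(C_\ell)$ holds. Take any $u_1,\dots,u_{\ell-1}$, put $u_\ell=-\sum_{i<\ell}u_i$, and let $y_\ell\to-\infty$. All entries in the last row of $\Gamma(y)$ tend to $\kappa$, so in the limit

$$\sum_{i,j<\ell}\chi[y_i,y_j]u_iu_j\ge0 .$$

For $b=+\infty$ and $\ell\ge3$ this contradicts Lemma 3.2, which proves (2).

The same inequality shows that $(C_\ell)$ implies positive semidefiniteness of all Loewner matrices of $\psi$ of order $\ell-1$. By Löwner's theorem, $\psi$ is operator monotone iff its Loewner matrices of all orders are positive semidefinite [17, 18]. This gives (3). $\square$

**Remark 3.1.** (i) For $\psi(t)=e^t-1$ the threshold lies exactly between the orders two and three. For the log-sigmoid function $\psi(t)=2\ln((1+e^t)/2)$ the derivative is not convex, so spurious minimizers occur already for order two. The barriers $-\ln(1-t)$ and $t/(1-t)$ are operator monotone and never produce them.

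(ii) Relations between conditional definiteness of Loewner matrices and matrix monotonicity, of the kind used in Corollary 3.1, were studied in [15, 16]. Star-convexity is known to yield global efficiency estimates for local methods; see, e.g., [19].

## 4. LARGE VALUES OF THE PENALTY PARAMETER

The problem constructed in Theorem 3.1 depends on $c$. Since the definition of a saddle point in [9] concerns all sufficiently large $c$, one might hope that for a fixed problem spurious minimizers eventually disappear. We show that this is not so. In this section we assume, as in [9, Theorem 5.2], that

$$b=+\infty,\qquad\lim_{t\to-\infty}\psi'(t)=0. \tag{4.1}$$

**Example 4.1.** Let $\psi(t)=e^t-1$, $\xi(t)=\max\{0,t\}^3$, $f(x)=2x$, and

$$G(x)=\begin{pmatrix}-2x&x&0\\x&-1-x&x-1\\0&x-1&3x-2\end{pmatrix}.$$

This problem is regular, with $x_*=0$ and $\mu_*=\operatorname{diag}(1,0,0)$, and its feasible set lies in $[0,2/3]$. For $x>2/3$ the matrix $G(x)$ has a positive eigenvalue. If also $x\ne1$, then $G(x)$ is tridiagonal with nonzero off-diagonal entries, so every eigenvector has a nonzero first component. Hence $\mathcal L(x,\mu_*,c)$ grows exponentially in $c$.

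On the other hand, $\mathcal L(1,\mu_*,c)\le2+c^2$. Therefore, for any $\delta\in(0,1/3)$ and all large $c$, there is a local minimizer in $(1-\delta,1+\delta)$. It is infeasible, and thus spurious by Proposition 2.1.

In this example the multiplier does not see the positive eigenvalue of $G(1)$, much as the scalar exponential Lagrangian ignores constraints with zero multipliers [9, Lemma 5.6]. By Theorem 5.2 below, a stronger penalty term removes this particular minimizer. We now describe a mechanism that no choice of a positive $\xi$ can eliminate.

**Lemma 4.1.** *Let $\mu\succeq0$, $c_n\to+\infty$ and $x_n\to\bar x$, and let the eigenvalues of $Y_n=c_nG(x_n)$ be bounded above. Then $\bar x$ is feasible, $\mathcal L(x_n,\mu,c_n)\to f(\bar x)$, and the matrices $P_n=P(x_n,\mu,c_n)$ are bounded.*

*Moreover, let $k=\dim\ker G(\bar x)$, and write $P_n$ in an eigenbasis of $Y_n$ with the eigenvalues in decreasing order. Then all entries of $P_n$ outside the leading $k\times k$ block tend to zero.*

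*Proof.* For some $C>0$ all eigenvalues $y_i$ of $Y_n$ lie in $[-Cc_n,C]$. Hence $G(\bar x)\preceq0$ and $\xi(y_i)/c_n\to0$, while $\psi(y_i)/c_n\to0$ by (4.1). By convexity,

$$0\le\psi[y_i,y_j]\le\psi[C,y_j]\le\psi'(C),$$

so $P_n$ is bounded. For $j>k$ we have $y_j\to-\infty$. Thus $\psi[C,y_j]\to0$, and $\xi'(y_j)=0$ for large $n$. $\square$

Near a point with a two-dimensional kernel, the Lagrangian will be modelled by the function

$$F_M(H)=\langle M,\Psi(H)\rangle+\operatorname{Tr}\Xi(H),\qquad H,M\in\mathbb S^2 .$$

**Lemma 4.2.** *Let $\xi$ be positive or let $\psi(t)=e^t-1$. Then there exist $M\succ0$ and $H_0\in\mathbb S^2$ such that the Hessian of $F_M$ at $H_0$ is positive definite and $\det\nabla F_M(H_0)<0$. If $\psi(t)=e^t-1$, one can take $H_0\prec0$, with $M$ and $H_0$ independent of $\xi$.*

*Proof.* Let $H_0=\operatorname{diag}(h_1,h_2)$, $M_{11}=\alpha>0$, $M_{22}=\beta>0$, and $M_{12}=\rho\sqrt{\alpha\beta}$ with $0<\rho<1$. Abbreviate $\psi_{ijk}=\psi[h_i,h_j,h_k]$; these numbers are positive. By (2.1), $\det\nabla F_M(H_0)<0$ iff

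$$\Big(\psi'(h_1)+\frac{\xi'(h_1)}\alpha\Big)\Big(\psi'(h_2)+\frac{\xi'(h_2)}\beta\Big)<\rho^2\psi[h_1,h_2]^2. \tag{4.2}$$

Put $A_1=\alpha\psi_{111}+\xi''(h_1)/2$ and $A_2=\beta\psi_{222}+\xi''(h_2)/2$. Discarding nonnegative multiples of $E_{12}^2$ in the second formula in (2.1), we get

$$\tfrac12D^2F_M(H_0)[E,E]\ge A_1E_{11}^2+A_2E_{22}^2+\beta\psi_{122}E_{12}^2+2M_{12}\big(\psi_{112}E_{11}+\psi_{122}E_{22}\big)E_{12}.$$

The form on the right is positive definite if

$$\rho^2\alpha\Big(\frac{\psi_{112}^2}{A_1}+\frac{\psi_{122}^2}{A_2}\Big)<\psi_{122}. \tag{4.3}$$

Suppose that $\xi$ is positive. By Lemma 3.2 we can fix $h_2>0$, $\rho$ close to $1$, and a large $\beta$ such that

$$\psi'(0)\big(\psi'(h_2)+\xi'(h_2)/\beta\big)<\rho^2\psi[0,h_2]^2 .$$

Since $\ln\xi'(t)\to-\infty$ as $t\downarrow0$, there is a sequence of points $h_1\downarrow0$ along which $\xi''(h_1)/\xi'(h_1)\to+\infty$. Set $\alpha=\sqrt{\xi'(h_1)\xi''(h_1)}$. Along this sequence the quantities $\alpha$, $\xi'(h_1)/\alpha$, $\alpha/A_1$ and $\alpha/A_2$ tend to zero, whereas $\psi_{122}\to\psi[0,h_2,h_2]>0$. Hence (4.2) and (4.3) eventually hold.

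Suppose now that $\psi(t)=e^t-1$. Take $h_1=-1$, $h_2=-1-T$ and $\rho=1/2$, so that the terms containing $\xi$ vanish. As $T\to+\infty$, we have $\psi_{112}\sim e^{-1}/T$ and $\psi_{122}\sim e^{-1}/T^2$. Therefore

$$\frac{\psi'(h_1)\psi'(h_2)}{\psi[h_1,h_2]^2}=\frac{T^2e^{-T}}{(1-e^{-T})^2}\to0,\qquad\frac{\psi_{112}^2}{\psi_{111}\psi_{122}}\to2 .$$

Fix $T$ so large that the first ratio is less than $1/4$ and the second is less than $4$. Then (4.2) holds, and (4.3) holds for small $\alpha/\beta$. $\square$

**Theorem 4.1.** *Let (4.1) hold, and let $\xi$ be positive or $\psi(t)=e^t-1$. For every $\ell\ge3$, the space of linear problems with $d=3$ and one block of order $\ell$ contains a nonempty open set $\mathcal D$ with the following properties.*

(1) *Every problem in $\mathcal D$ is regular.*

(2) *Every problem in $\mathcal D$ has a feasible point $\bar x$ with $f(\bar x)>f_*$ such that, for each $\mu\succeq0$ in a neighbourhood of $\mu_*$ and all sufficiently large $c$, the function $\mathcal L(\cdot,\mu,c)$ has a local minimizer $x_c$ with*

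$$x_c=\bar x+O(1/c),\qquad\mathcal L(x_c,\mu,c)\to f(\bar x)\quad\text{as }c\to+\infty .$$

*If $\psi(t)=e^t-1$, then $\mathcal D$ can be chosen independently of $\xi$, and the points $x_c$ can be chosen strictly feasible.*

*Proof.* **Step 1: vertices.** Call a feasible point $x$ a *vertex* if $\dim\ker G(x)=2$ and the mapping

$$u\mapsto H(u):=V^T(\mathcal Au)V$$

is a bijection of $\mathbb R^3$ onto $\mathbb S^2$, where the columns of $V$ form an orthonormal basis of the kernel. To a vertex we attach the unique matrix $N\in\mathbb S^2$ satisfying $f(u)+\langle N,H(u)\rangle=0$ for all $u$.

A small step from a vertex in the direction $u$ with $H(u)=-I$ gives a strictly feasible point. If $N\succ0$, then the vertex is optimal and $VNV^T$ is the only multiplier. Any solution $x'$ then satisfies $V^TG(x')V=0$, so $x'=x$. Thus in this case the problem is regular.

Vertices persist under small perturbations of the data. Indeed, write $G$ in an orthonormal basis extending the columns of $V$, and take the Schur complement of its negative definite lower block. This complement is a smooth $\mathbb S^2$-valued function of the point and the data. It vanishes at the vertex, where its derivative with respect to the point is the bijection $H$. By the implicit function theorem, nearby problems have a nearby vertex, and $V$ and $N$ can be chosen to depend continuously on the data.

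**Step 2: a problem with two vertices.** Take $M$ and $H_0$ from Lemma 4.2, and put $N=\nabla F_M(H_0)$. After a simultaneous orthogonal change of basis in $M$, $H_0$ and $N$, we may assume that $N_{22}<0$. Define

$$H(x)=\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix},\qquad\nu(x)=\frac{\langle N,H(x)\rangle-M_{11}x_1-2M_{12}x_2}{M_{22}},$$

and consider the problem with

$$f(x)=-\langle N,H(x)\rangle,\qquad G(x)=\begin{pmatrix}x_1&x_2&0\\x_2&x_3&x_3\\0&x_3&x_3+\nu(x)-1\end{pmatrix}.$$

For $\ell>3$, append the diagonal block $-I$ to $G$ and pad the vectors and matrices below with zeros.

The point $\bar x=0$ is a vertex, with $V$ formed by the first two coordinate vectors, and its attached matrix is $N$.

Put $\tau=-M_{22}/N_{22}>0$ and $x_*=(0,0,-\tau)$. Then $\nu(x_*)=1$ and $G(x_*)=-\tau ww^T$ with $w=(0,1,1)^T$. The kernel of $G(x_*)$ is spanned by the columns of the matrix $W$ below:

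$$W=\begin{pmatrix}1&0\\0&1\\0&-1\end{pmatrix},\qquad W^T(\mathcal Au)W=\begin{pmatrix}u_1&u_2\\u_2&\nu(u)\end{pmatrix}.$$

The last mapping is bijective because $N_{22}\ne0$, so $x_*$ is a vertex. By the definition of $\nu$, we have $f(u)+\langle M,W^T(\mathcal Au)W\rangle=0$ for all $u$. Hence the matrix attached to $x_*$ is positive definite, and the problem is regular with $\mu_*=WMW^T$. Note that

$$V^T\mu_*V=M,\qquad f(\bar x)-f_*=M_{22}>0 .$$

**Step 3: the choice of $\mathcal D$.** The point $H_0$ is a strict local minimizer of $F_M-\langle N,\cdot\rangle$. Choose a closed ball $\mathcal B$ centred at $H_0$ such that

$$F_M(H_0)-\langle N,H_0\rangle<\min_{H\in\partial\mathcal B}\big(F_M(H)-\langle N,H\rangle\big). \tag{4.4}$$

In the exponential case choose $\mathcal B$ inside the cone of negative definite matrices, so that (4.4) does not involve $\xi$.

Inequality (4.4) is preserved under small changes of $M$ and $N$. By Step 1, the problem from Step 2 therefore has a neighbourhood $\mathcal D$ in which every problem is regular and has a nonoptimal vertex $\bar x$ for which (4.4) holds. Here $N$ is now the matrix attached to $\bar x$, and $M=V^T\mu V$ with $\mu$ close to the multiplier of that problem. Fix such a problem and such a $\mu\succeq0$.

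**Step 4: passage to the limit.** Put

$$R_c(u)=c\big(\mathcal L(\bar x+u/c,\mu,c)-\mathcal L(\bar x,\mu,c)\big).$$

We claim that, locally uniformly in $u$,

$$R_c(u)\to F_M(H(u))-\langle N,H(u)\rangle\qquad\text{as }c\to+\infty. \tag{4.5}$$

Let $c_n\to+\infty$ and $u_n\to u$. By Weyl's inequalities, the two largest eigenvalues of $Y_n=c_nG(\bar x)+\mathcal Au_n$ are bounded. Along a subsequence they converge to some $h_1,h_2$, and corresponding orthonormal eigenvectors converge to some $q_1,q_2$.

Dividing the eigenvalue equations by $c_n$ gives $G(\bar x)q_i=0$. Multiplying them by $V^T$ gives $H(u)V^Tq_i=h_iV^Tq_i$. Hence Lemma 4.1 and (2.1) imply that

$$P(\bar x+u_n/c_n,\mu,c_n)\to V\,\nabla F_M(H(u))\,V^T .$$

The limit does not depend on the subsequence. By (2.2), the gradient of $R_c$ thus converges locally uniformly to the gradient of the right-hand side of (4.5). Both functions vanish at $u=0$, which proves the claim.

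By (4.4) and (4.5), for large $c$ the minimum of $R_c$ over the compact set $\{u\mid H(u)\in\mathcal B\}$ is attained at an interior point $u_c$. Then $x_c=\bar x+u_c/c$ is a local minimizer of $\mathcal L(\cdot,\mu,c)$, and $\mathcal L(x_c,\mu,c)\to f(\bar x)$ by Lemma 4.1.

In the exponential case, all cluster points of the two largest eigenvalues of $cG(x_c)$ are eigenvalues of matrices from $\mathcal B$. They are therefore negative, and $G(x_c)\prec0$ for large $c$. $\square$

**Remark 4.1.** Take $k$ independent copies of a problem from $\mathcal D$ with $\ell=3$. The Lagrangian is then separable. This gives a regular linear problem with $3k$ variables and $k$ blocks of order three that has at least $2^k-1$ spurious local minimizers for all large $c$.

## 5. LOCALIZATION OF SPURIOUS STATIONARY POINTS

The minimizers from Theorem 4.1 stay away from the optimal solution. Our next goal is to show that for definable data this is unavoidable, even for degenerate problems.

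Below, "definable" refers to a fixed o-minimal structure on the real field [20]. For example, there is such a structure that contains all semialgebraic functions and the exponential. We use two standard facts. A definable family of nonempty sets has a definable selection. A definable function on $(0,1)$ is monotone and continuously differentiable on some interval $(0,\varepsilon_0)$.

For a fixed penalty parameter, finiteness of the set of stationary values is a definable version of Sard's theorem (see, e.g., [21]). It turns out that monotonicity in $c$, which is the basic assumption on merit functions in [9], gives a one-sided gap that is uniform in $c$. No convexity is needed here.

**Theorem 5.1.** *Let $F\colon\mathbb R^d\times(0,+\infty)\to\mathbb R$, $F=F(x,c)$, be definable, continuously differentiable and nondecreasing in $c$. Then for every $\Theta\in\mathbb R$ there exist $\delta>0$ and $c_0>0$ such that for $c\ge c_0$ the function $F(\cdot,c)$ has no stationary point with value in $(\Theta,\Theta+\delta)$.*

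*Proof.* Suppose the contrary. Then for every $\varepsilon\in(0,1)$ there are $x(\varepsilon)$ and $c(\varepsilon)>1/\varepsilon$ such that

$$\nabla_xF(x(\varepsilon),c(\varepsilon))=0,\qquad\Theta<v(\varepsilon):=F(x(\varepsilon),c(\varepsilon))<\Theta+\varepsilon .$$

We may choose $x(\cdot)$ and $c(\cdot)$ definable. On some interval $(0,\varepsilon_0)$ they are continuously differentiable and $c(\cdot)$ is monotone. Since $c(\varepsilon)\to+\infty$ as $\varepsilon\downarrow0$, we have $c'\le0$ there. By stationarity,

$$v'(\varepsilon)=\partial_cF(x(\varepsilon),c(\varepsilon))\,c'(\varepsilon)\le0 .$$

Hence $v(\varepsilon)\le\lim_{t\downarrow0}v(t)=\Theta$, which is a contradiction. $\square$

If $b=+\infty$ and $f,\psi,\xi$ are definable, then $\mathcal L(\cdot,\mu_*,\cdot)$ is definable, because the graph of a matrix function is described by spectral decompositions. So for large $c$ every spurious stationary point has value at least $f_*+\delta$.

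Denote by $\Sigma$ the set of nonoptimal feasible points at which some block of $G$ has a kernel of dimension at least two.

**Theorem 5.2.** *Suppose that the following assumptions hold:*

(1) *the feasible set is bounded and Slater's condition is satisfied;*

(2) *the functions $f$, $\psi$ and $\xi$ are definable;*

(3) *(4.1) holds and $\xi'(t)/\psi'(t)\to+\infty$ as $t\to+\infty$.*

*Then for every open set $U\supseteq\Sigma$ there is $c_0>0$ such that for $c\ge c_0$ all spurious stationary points of $\mathcal L(\cdot,\mu_*,c)$ belong to $U$. In particular, if $\Sigma=\emptyset$, then there are no spurious stationary points for large $c$.*

*Proof.* Choose $\hat x$ and $\sigma>0$ with $G(\hat x)\preceq-\sigma I$. Let $g(x)$ be the largest eigenvalue of $G(x)$. The convex function $g$ has a nonempty bounded sublevel set, so for some $\kappa>0$

$$\max\{g(x),0\}+\sigma\ge\kappa(1+\|x\|)\qquad\forall x\in\mathbb R^d. \tag{5.1}$$

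Let $x$ be a stationary point, and put $Y=cG(x)$ and $y=cg(x)$. Suppose that $y>0$. Taking the inner product of (2.2) with $x-\hat x$, we obtain

$$0=\langle\nabla f(x),x-\hat x\rangle+\langle D\Psi(Y)\mu_*,G(x)-G(\hat x)\rangle+\langle\Xi'(Y),G(x)-G(\hat x)\rangle .$$

We estimate the three terms, denoting by $C$ a constant independent of $x$ and $c$. By convexity, the first term is at least $f(x)-f(\hat x)\ge-C(1+\|x\|)$. All entries of the Loewner matrix at the eigenvalues of $Y$ lie in $[0,\psi'(y)]$, so the second term is at least $-C\psi'(y)(1+\|x\|)$. The third term is at least $\xi'(y)(g(x)+\sigma)$.

With the use of (5.1) we get $\kappa\xi'(y)\le C(1+\psi'(y))$. By assumption (3), there is therefore a constant $y_0$ such that

$$cg(x)\le y_0 \tag{5.2}$$

for all stationary points $x$ and all $c>0$.

Suppose now that the assertion is false. Then there are $c_n\to+\infty$ and spurious stationary points $x_n\notin U$ of $\mathcal L(\cdot,\mu_*,c_n)$. By (5.1) and (5.2) we may assume that $x_n\to\bar x$, and $\bar x\notin U$ because $U$ is open. By Lemma 4.1, the point $\bar x$ is feasible and $\mathcal L(x_n,\mu_*,c_n)\to f(\bar x)$. Theorem 5.1 with $\Theta=f_*$ shows that $f(\bar x)>f_*$. Since $\bar x\notin\Sigma$, every block of $G(\bar x)$ has a kernel of dimension at most one.

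Passing to a subsequence, let $P(x_n,\mu_*,c_n)\to\bar P$. Then $\nabla f(\bar x)+\mathcal A^*\bar P=0$. By (2.1), the diagonal entries of $P(x_n,\mu_*,c_n)$ in an eigenbasis of $G(x_n)$ are nonnegative. Applying Lemma 4.1 to each block, we see that each block of $\bar P$ is either zero or a nonnegative multiple of $qq^T$, where $q$ spans the kernel of the corresponding block of $G(\bar x)$.

Thus $\bar P\succeq0$ and $G(\bar x)\bar P=0$. So $\bar x$ is a KKT point of a convex problem and is optimal, which contradicts $f(\bar x)>f_*$. $\square$

**Remark 5.1.** (i) The growth condition on $\xi'/\psi'$ cannot be omitted. In Example 4.1 all other assumptions hold and $\Sigma=\emptyset$.

(ii) Symmetric matrices with a kernel of dimension at least two form an algebraic set of codimension three. Hence for $d\le2$ one has $\Sigma=\emptyset$ for almost all $G$. Under the assumptions of Theorem 5.2, three variables, as in Theorem 4.1, are therefore needed for spurious minimizers to persist on an open set of problems.

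## 6. CONCLUSIONS

We examined whether the exactness of nonlinear rescaling Lagrangians for convex semidefinite programs with affine constraints extends from global to local minimizers. For rescaling functions with positive second derivative, this is decided, for each block order, by conditional positive semidefiniteness of Loewner matrices. The exponential passes this test for blocks of order two. From order three on, only rescaling functions of barrier type can pass it.

For the exponential, spurious minimizers survive large penalty parameters, any choice of the penalty term, and small perturbations of the data and the multiplier. At the exact multiplier they can always be recognized, since a stationary point is spurious precisely when the updated multiplier is not positive semidefinite.

Our results concern the Lagrangian at a fixed exact or nearly exact multiplier. The global behaviour of methods that update the multiplier was not analyzed here.
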